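\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{defn}{Definition}
\newtheorem{examp}{Example}
\newtheorem{rem}{Remark}
\newtheorem{pb}{Problem}
\newcommand{\tp}{\intercal}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\ee}{\mathbb{E}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{{\LARGE Substitutability in LQG Dynamic Teams: Exact Conditions for Linear Optimality over All Noise Models and Targets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies sequential LQG teams with cost $\ee\|M\Xi+NU\|^2$ and square-integrable actions, and a related decentralized control problem. Asghari and Nayyar proved that such a team has a linear optimal strategy if certain actions have exact substitutes and its partially nested expansion has a linear optimal strategy. We replace their hypotheses by a necessary and sufficient condition. Fix $N$, the effect of actions on measurements, and who sees each measurement. A linear optimal strategy then exists for every Gaussian noise model and every target $M$ if and only if a finite subspace recursion reaches a prescribed limit. Two successively weaker conditions characterize, in the same uniform sense, when linear strategies approach the optimal cost and when general strategies approach the cost of the expansion. Each condition remains necessary if a nonsingular noise model is fixed and only $M$ varies. For a given singular noise model, the first question is coNP-hard. For finite-horizon control with private observations, we characterize the plants that achieve the centralized cost for all sensor matrices and noise covariances.
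\end{abstract}

\section{Introduction}

Nonlinear strategies can outperform linear ones in a linear quadratic Gaussian (LQG) team \cite{wits}, and by an arbitrarily large factor \cite{mitter}. This cannot happen under a partially nested information structure \cite{hochu}. For other teams, a common approach is to enlarge the information until it is partially nested, and then to show that the resulting lower bound is tight \cite{chu,yuksel,linbitar}. The work closest to ours is that of Asghari and Nayyar \cite{AN}. They assume that whenever a member lacks the information of a precedent, a single member holding that information can duplicate the former's effect on the cost and on all measurements. If the enlarged problem has a linear optimal strategy, they conclude that the original problem has one with the same cost \cite[Theorem 1]{AN}.

Their substitutability assumption involves only the action matrices and the pattern in which measurements are shared. In this paper, we determine exactly what these data can guarantee. We give necessary and sufficient conditions for each of the following to hold for all Gaussian noise models and all targets, among strategies with square-integrable actions:
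\begin{enumerate}
\item some linear strategy is optimal (Theorem \ref{th:S});
\item linear strategies come arbitrarily close to the optimal cost (Theorem \ref{th:R});
\item the optimal cost equals that of the partially nested expansion (Theorem \ref{th:B}).
\end{enumerate}
The first condition is strictly weaker than the assumption in \cite{AN}, and each later one is strictly weaker than its predecessor. Sufficiency needs no rank assumption. Necessity holds for any one nonsingular noise model, as long as the target may vary. We also find the exact condition under which the centralized cost in \cite[Theorem 2]{AN} is achieved for all sensor matrices and covariances (Theorem \ref{th:lqg}).

Quadratic invariance \cite{rotk} and internal quadratic invariance \cite{iqi} are related ideas, but they concern convexity within the class of linear controllers. The converse for closed-loop maps in \cite{convex} assumes that actions enter the cost injectively, which rules out substitution. At the other extreme, \cite{bansal} treats particular costs, and \cite{luli} determines the parameters for which linear strategies are optimal in Witsenhausen's problem. Our conditions apply to any number of members, but they do not settle every individual instance.

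Several tools below have earlier sources. Signaling by quantization comes from \cite{wits,mitter}, hiding data in control values from \cite{bismut,sandell}, and separating messages by rationally independent gains from \cite{motahari}. Claim \ref{cl:rank} is a form of the min-max theorem for rank-one matrix completion \cite{lovasz}. Cut conditions of a similar kind govern decentralized stabilization \cite{park}. Our subspace recursion is in the style of geometric control \cite{wonham}.

\subsection{Notation}
The transpose, pseudo-inverse and column space of $A$ are $A^\tp$, $A^\dagger$ and $\im A$. We put $\|A\|_\Sigma^2=\tr(A\Sigma A^\tp)$. ``Almost every'' and ``null'' refer to Lebesgue measure. We use freely that a nonzero polynomial vanishes only on a null set, and that a real vector space is not a finite union of proper subspaces.

A map of $\mathbb R^p$ is \emph{unit triangular} if, in some ordering, it adds to each coordinate a Borel function of the preceding ones. Its inverse is unit triangular in the same ordering. By Fubini's theorem, it preserves Lebesgue measure.

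\section{Dynamic Teams with General Information Structure}

\subsection{Team Model and Information Structure}
Members $1,\dots,n$ act in this order. Member $i$ chooses a vector $U^i$, and $U$ stacks these vectors. The uncertainty is $\Xi\sim\mc N(0,\Sigma)$ with $\Sigma$ positive definite. There are $p$ scalar measurements, called \emph{signals}, given by
\begin{equation}
Y=X+DU,\qquad X=H\Xi.
\end{equation}
Signal $a$ is observed by a nonempty set $\mc O_a$ of members. We write $D_b$ for row $b$ of $D$, $D^j$ for the block column multiplying $U^j$, and $D_b^j$ for their common block. Causality means that
\begin{equation}\label{eq:causal}
D_b^j=0\quad\text{for } j\ge\min\mc O_b .
\end{equation}
Every team in \cite[Section II]{AN} has this form: list each distinct scalar measurement once.

A strategy $g$ makes each $U^i$ a Borel function of the signals that $i$ observes, with $\ee\|U\|^2<\infty$. We write $U=g(Y)$. Its cost is
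\begin{equation}\label{eq:cost}
\mc J(g)=\ee\|M\Xi+NU\|^2,\qquad N=[N^1\ \cdots\ N^n].
\end{equation}

\begin{pb}\label{pb:1}
Minimize \eqref{eq:cost}. The infimum over all strategies is $J^*(M)$, and the infimum over linear strategies is $J^{\rm lin}(M)$.
\end{pb}

We call $(N,D,\{\mc O_a\})$ the \emph{structure}, $(H,\Sigma)$ the \emph{noise model}, and $M$ the \emph{target}. The dimension of $\Xi$ is part of the noise model. The noise model is \emph{nonsingular} if $H$ has full row rank.

Member $j$ \emph{affects} member $i$ if $D_b^j\ne0$ for some signal $b$ that $i$ observes. It is a \emph{precedent} of $i$ if a chain of such relations leads from $j$ to $i$ \cite{hochu}. Let $\mc F_a$ consist of $\mc O_a$ and all members with a precedent in $\mc O_a$. Then $\min\mc F_a=\min\mc O_a$, and
\begin{equation}\label{eq:follow}
j\in\mc F_a,\ D_b^j\neq0\quad\Longrightarrow\quad \mc F_b\subseteq\mc F_a\cap\{j+1,\dots,n\}.
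\end{equation}
For a set $\mc A$ of members, let $\mc U(\mc A)$ be the space of joint actions that vanish outside $\mc A$. Define
\[
\mc W_a=N\mc U(\mc F_a),\qquad \mc S_a=\{b: D_b^j\ne0\text{ for some }j\in\mc O_a\}.
\]
Thus $\mc W_a$ contains the cost effects available downstream of signal $a$, and $\mc S_a$ contains the signals that its observers can move. Note that $a\notin\mc S_a$, and that $\mc W_b\subseteq\mc W_a$ for $b\in\mc S_a$.

\subsection{Substitutability Conditions}
A pair $(s,t)$ is \emph{critical} if $s$ is a precedent of $t$ and observes a signal that $t$ does not. In our notation, \cite[Assumption 1]{AN} reads as follows.

\smallskip\noindent\textbf{(AN)} For each critical pair $(s,t)$, some member $k$ observes all the signals of $s$ and satisfies
$\im\left[\begin{smallmatrix}N^t\\ D^t\end{smallmatrix}\right]\subseteq\im\left[\begin{smallmatrix}N^k\\ D^k\end{smallmatrix}\right]$.
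\smallskip

Our first condition lets the observers of a signal act jointly. They need not duplicate anyone's effect on the measurements. They may disturb any signal whose downstream cost effects they are already able to cancel.

\begin{defn}[Sequential substitutability]
Let $\mc L_a^0=\{0\}$ and
\begin{equation}\label{eq:L}
\mc L_a^{r+1}=\{Nu:\ u\in\mc U(\mc O_a),\ D_bu=0\text{ whenever }\mc W_b\not\subseteq\mc L_a^r\}.
\end{equation}
These subspaces of $\mc W_a$ increase to a limit $\mc L_a$. Condition \textbf{(S)} holds if $\mc L_a=\mc W_a$ for every $a$.
\end{defn}

The second condition also lets the observers relay a signal to later members, one cost direction for each independent channel.

\begin{defn}[Relay substitutability]
For $\mc E\subseteq\mc S_a$, let $\mc K_a(\mc E)=\{u\in\mc U(\mc O_a):D_bu=0\text{ for all }b\in\mc E\}$ and
\[
c_a(\mc E)=\dim\mc U(\mc O_a)-\dim\mc K_a(\mc E)+\dim\Big(N\mc K_a(\mc E)+\sum_{b\in\mc S_a\setminus\mc E}\mc W_b\Big).
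\]
Condition \textbf{(R)} holds if $c_a(\mc E)\ge\dim\mc W_a$ for every $a$ and every $\mc E\subseteq\mc S_a$.
\end{defn}

The third condition lets a signal be announced through joint actions in $\ker N$.

\begin{defn}[Broadcast substitutability]
Let $\mc B_a^0=\{1,\dots,p\}$ and
\begin{equation}\label{eq:B}
\mc C_a^r=\bigcup_{b\in\mc B_a^r}\mc O_b,\qquad
\mc B_a^{r+1}=\{a\}\cup\{b: D_bz\ne0\text{ for some }z\in\mc U(\mc C_a^r)\cap\ker N\}.
\end{equation}
These sets decrease to limits $\mc C_a$ and $\mc B_a$. Condition \textbf{(B)} holds if $N\mc U(\mc C_a)=\mc W_a$ for every $a$.
\end{defn}

\begin{examp}\label{ex:S}
Let $U^1\in\mathbb R^3$, $U^2\in\mathbb R^2$ and $U^3\in\mathbb R$. Member $i$ observes only $Y_i$, where
\begin{gather*}
Y_1=X_1,\qquad Y_2=X_2+U^1_1,\qquad Y_3=X_3+U^2_1,\\
NU=(U^1_1,\ U^1_2+U^2_1,\ U^1_3+U^2_2+U^3)^\tp.
\end{gather*}
The pair $(1,2)$ is critical. Only member 1 knows $Y_1$, and it cannot move $Y_3$, so (AN) fails. With $e_1,e_2,e_3$ the standard basis, we have
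\[
\mc L_3^1=\mc L_2^1=\mc W_3=\operatorname{span}(e_3),\quad
\mc L_2^2=\mc L_1^1=\mc W_2=\operatorname{span}(e_2,e_3),\quad
\mc L_1^2=\mc W_1=\mathbb R^3 .
\]
Hence (S) holds.
\end{examp}

\begin{rem}
Recursions \eqref{eq:L} and \eqref{eq:B} stop within $\dim\mc W_a$ and $p$ steps, respectively, and each step is a linear algebra computation. By Claim \ref{cl:rank} below, (R) can be tested with probability one by computing one rank per signal at a random point.
\end{rem}

\subsection{The Partially Nested Expansion}

\begin{pb}\label{pb:2}
Minimize \eqref{eq:cost} when each signal $a$ is given to all members of $\mc F_a$. The infimum is $J^{\rm pn}(M)$.
\end{pb}

This is the expansion used in \cite{AN}. Clearly $J^{\rm pn}\le J^*\le J^{\rm lin}$.

Let $\mc W$ be the space of matrices $T=[T_1\ \cdots\ T_p]$ with columns $T_a\in\mc W_a$. Choose $T^M\in\mc W$ so that $T^MH$ is the orthogonal projection of $-M$ onto $\mc WH$ for the norm $\|\cdot\|_\Sigma$. The next lemma combines the static reduction of \cite{hochu} with a projection argument in the spirit of \cite{radner}. It shows that, in our class of strategies, the linear solvability of Problem \ref{pb:2} required in \cite[Assumption 2]{AN} is automatic.

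\begin{lem}\label{lem:pn}
The vectors $NU$ produced by linear strategies of Problem \ref{pb:2} are exactly the vectors $TX$ with $T\in\mc W$. Moreover, $J^{\rm pn}(M)=\|M+T^MH\|_\Sigma^2$, and every strategy of Problem \ref{pb:1} or Problem \ref{pb:2} satisfies
\begin{equation}\label{eq:pyth}
\mc J(g)=J^{\rm pn}(M)+\ee\|NU-T^MX\|^2 .
\end{equation}
\end{lem}

\begin{proof}
It suffices to consider Problem \ref{pb:2}. Let $X^{[i]}=(X_a)_{a:\,i\in\mc F_a}$. If $i\in\mc F_b$ and $D_b^j\neq0$, then $j<i$, and by \eqref{eq:follow} member $i$ has all the information of $j$. By induction, $U^i$ is a function of $X^{[i]}$, and it is a linear one if the strategy is linear. Conversely, if earlier members act linearly, member $i$ can subtract their contributions and recover $X^{[i]}$ linearly. Linear strategies therefore produce exactly the actions $U=QX$ with columns $Q_a\in\mc U(\mc F_a)$. This proves the first assertion.

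For a general strategy, write $X^{[i]}=H^{[i]}\Xi$. Gaussian conditioning gives
\[
\ee[U^i\Xi^\tp]=\ee[U^i(X^{[i]})^\tp]\big(H^{[i]}\Sigma (H^{[i]})^\tp\big)^\dagger H^{[i]}\Sigma .
\]
Hence $\ee[(NU-T^MX)\Xi^\tp]=T'H\Sigma$ for some $T'\in\mc W$. Since $M+T^MH$ is orthogonal to $\mc WH$, the vectors $(M+T^MH)\Xi$ and $NU-T^MX$ are orthogonal in $L^2$. Their sum is $M\Xi+NU$, and the second can be made zero. The remaining assertions follow.
\end{proof}

\subsection{Main Results}
In the three theorems, the structure is fixed and arbitrary.

\begin{theo}\label{th:S}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] Condition (S) holds.
\item[(b)] For every noise model and every $M$, some linear strategy of Problem \ref{pb:1} has cost $J^{\rm pn}(M)$, and is therefore optimal.
\item[(c)] There is a nonsingular noise model such that, for every $M$, Problem \ref{pb:1} has a linear optimal strategy.
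\item[(d)] There is a nonsingular noise model such that, for every $M$, some strategy of Problem \ref{pb:1} has cost $J^{\rm pn}(M)$.
\end{enumerate}
Under (S), an optimal strategy is $U=KY$, where the columns $K_a\in\mc U(\mc O_a)$ are any solutions of the linear equations $(N+T^MD)K_a=T^M_a$.
\end{theo}

\begin{theo}\label{th:R}
\begin{enumerate}
\item[(a)] Suppose (R) holds, and fix any noise model. Then $J^{\rm lin}(M)=J^*(M)=J^{\rm pn}(M)$ for every $M$. A linear strategy attains this value for almost every $M$.
\item[(b)] Suppose (R) fails, and fix a nonsingular noise model. Then, for almost every $M$,
\[
\liminf_{\lambda\to\infty}\lambda^{-2}\big(J^{\rm lin}(\lambda M)-J^*(\lambda M)\big)>0 .
\]
For some $M$, moreover, $J^*(\lambda M)/J^{\rm lin}(\lambda M)\to0$.
\end{enumerate}
\end{theo}

\begin{theo}\label{th:B}
\begin{enumerate}
\item[(a)] If (B) holds, then $J^*(M)=J^{\rm pn}(M)$ for every noise model and every $M$.
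\item[(b)] If (B) fails, then for every nonsingular noise model there is an $M$ with $J^*(M)>0=J^{\rm pn}(M)$.
\end{enumerate}
\end{theo}

\subsection{Proofs of Theorems \ref{th:S}--\ref{th:B}}
We first describe what linear strategies can produce, and then give a signaling scheme. Theorem \ref{th:R} is proved before Theorem \ref{th:S}, which depends on it.

A linear strategy of Problem \ref{pb:1} is $U=KY$ with columns $K_a\in\mc U(\mc O_a)$. Order the signals by $\min\mc O_a$, breaking ties arbitrarily, and call this the \emph{time order}. By \eqref{eq:causal}, $DK$ is strictly triangular in this order. Thus $NU=\Phi(K)X$, where
\[
\Phi(K)=NK(I-DK)^{-1}.
\]
Let $\mc R$ be the set of all such matrices $\Phi(K)$. Lemma \ref{lem:pn} with $H=I$ gives $\mc R\subseteq\mc W$. By \eqref{eq:pyth},
\begin{equation}\label{eq:lin}
J^{\rm lin}(M)-J^{\rm pn}(M)=\inf_{T\in\mc R}\|(T-T^M)H\|_\Sigma^2 .
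\end{equation}
For $T\in\mc W$, define the linear map $P_a(T):\mc U(\mc O_a)\to\mc W_a$ by
\begin{equation}\label{eq:P}
P_a(T)u=(N+TD)u=Nu+\sum_{b\in\mc S_a}T_b\,(D_bu).
\end{equation}
This map does not depend on the column $T_a$.

\begin{lem}\label{lem:resp}
A matrix $T\in\mc W$ lies in $\mc R$ if and only if $T_a\in\im P_a(T)$ for every $a$. If the noise model is nonsingular and some strategy of Problem \ref{pb:1} gives $NU=TX$ almost surely, then $T\in\mc R$.
\end{lem}

\begin{proof}
The equation $T=\Phi(K)$ is equivalent to $T=(N+TD)K$. Reading it by columns gives the first assertion.

For the second, note that $X=Y-Dg(Y)$ and that $y\mapsto y-Dg(y)$ is unit triangular in the time order. As $X$ has a positive density, so does $Y$. Hence $Ty=(N+TD)g(y)$ for almost every $y$. Let $q\perp\im P_a(T)$. Then $q^\tp(N+TD)g(y)$ involves only members outside $\mc O_a$, so it does not depend on $y_a$. Fubini's theorem gives $q^\tp T_a=0$. Thus $T_a\in\im P_a(T)$.
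\end{proof}

\begin{claim}\label{cl:S}
Condition (S) holds if and only if $\mc R=\mc W$.
\end{claim}

\begin{claim}\label{cl:rank}
For each $a$, the number $\rho_a=\max_{T\in\mc W}\rank P_a(T)$ equals $\min_{\mc E\subseteq\mc S_a}c_a(\mc E)$. Hence (R) holds if and only if $\rho_a=\dim\mc W_a$ for every $a$.
\end{claim}

\begin{proof}
See Appendices \ref{app:S} and \ref{app:rank}.
\end{proof}

For a signal $a$, define the \emph{audience} of a joint action $z$ by
\[
\mc A_a(z)=\mc O_a\cup\bigcup_{b:\,D_bz\ne0}\mc O_b .
\]
Call $z$ a \emph{broadcast of $a$} if $z\in\mc U(\mc A_a(z))$. In that case, every member of $\mc A_a(z)\setminus\mc O_a$ is affected by an earlier member of $\mc A_a(z)$. By induction,
\begin{equation}\label{eq:aud}
\mc O_a\subseteq\mc A_a(z)\subseteq\mc F_a .
\end{equation}
Call $G=[G_1\ \cdots\ G_p]$ a \emph{code} if each $G_a$ is a broadcast of $a$ and the nonzero entries of each row of $DG$ are linearly independent over $\mathbb Q$. Any matrix of broadcasts becomes a code when its columns are multiplied by suitable scalars arbitrarily close to $1$, because only countably many hyperplanes must be avoided. This scaling does not change the audiences.

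Let $\kappa_m$ clip a real number to $[-m,m]$ and round it toward zero to a multiple of $1/m$. We apply it to vectors coordinatewise. If $K_a\in\mc U(\mc F_a)$ for all $a$, then $DK$ is again strictly triangular in the time order, so
\begin{equation}\label{eq:V}
V^m=\kappa_m(X+DKV^m)
\end{equation}
has a unique solution. We have $|\kappa_m(y)|\le|y|$, and $\kappa_m(y_m)\to y$ whenever $y_m\to y$. Induction in the time order and dominated convergence give
\begin{equation}\label{eq:Vlim}
V^m\to(I-DK)^{-1}X\quad\text{in }L^2 .
\end{equation}

\begin{claim}\label{cl:code}
Let $G$ be a code, let $K_a\in\mc U(\mc A_a(G_a))$ for every $a$, and fix a positive integer $m$. There are strategies $g_\lambda$ of Problem \ref{pb:1} under which $\ee\|U-(K+\lambda G)V^m\|^2\to0$ as $\lambda\to\infty$.
\end{claim}

\begin{proof}
See Appendix \ref{app:code}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:R}]
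(a) By Claim \ref{cl:rank}, each $P_a(T)$ has a minor of order $\dim\mc W_a$ that is a nonzero polynomial on $\mc W$. (A minor of order zero is $1$.) Let $f$ be the product of these minors. Lemma \ref{lem:resp} shows that $\{f\ne0\}\subseteq\mc R$. So $\mc R$ is dense in $\mc W$, and \eqref{eq:lin} gives the equality of the three costs.

The set $\mc Z=\mc WH\setminus\{TH:f(T)\ne0\}$ is closed. Its preimage under the linear surjection $T\mapsto TH$ is null, so $\mc Z$ is null in $\mc WH$. The map $M\mapsto T^MH$ is also a linear surjection onto $\mc WH$. Hence, for almost every $M$, we have $T^MH\notin\mc Z$, and the infimum in \eqref{eq:lin} is attained.

(b) Choose $a$ with $\rho_a<\dim\mc W_a$. On $\mc R$, the augmented matrix $[P_a(T)\ \ T_a]$ has rank at most $\rho_a$. It has rank $\rho_a+1$ somewhere on $\mc W$, since $T_a$ can be changed without changing $P_a(T)$. One of its minors is therefore a nonzero polynomial $f$ on $\mc W$ that vanishes on $\mc R$. Let $d$ be the degree of $f$, and let $f_0$ be its homogeneous part of degree $d$.

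By nonsingularity, $T\mapsto\|TH\|_\Sigma$ is a norm on $\mc W$, and $M\mapsto T^M$ is a linear surjection onto $\mc W$. Thus $f_0(T^M)\ne0$ for almost every $M$. Fix such an $M$, and a closed ball of radius $\eta>0$ about $T^M$ on which $f_0\neq0$. On this ball, $\lambda^{-d}f(\lambda T)\to f_0(T)$ uniformly. For large $\lambda$, the ball of radius $\lambda\eta$ about $\lambda T^M$ therefore misses $\mc R$. By \eqref{eq:lin},
\begin{equation}\label{eq:lower}
J^{\rm lin}(\lambda M)-J^{\rm pn}(\lambda M)\ge\eta^2\lambda^2 .
\end{equation}

Next, write $T^M=NQ$ with $Q_a\in\mc U(\mc F_a)$. Each member of $\mc F_a\setminus\mc O_a$ is affected by a member of $\mc F_a$. So every $z\in\mc U(\mc F_a)$ outside finitely many proper subspaces has audience $\mc F_a$, and is a broadcast of $a$. Consequently there are codes arbitrarily close to $Q$. Given $\epsilon>0$, choose a code $G$ and an integer $m$ with $\ee\|NG\kappa_m(X)-T^MX\|^2<\epsilon$. Claim \ref{cl:code} with $K=0$ gives strategies with
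\[
\limsup_{\lambda\to\infty}\lambda^{-2}\ee\|NU-\lambda T^MX\|^2\le\epsilon .
\]
Since $\epsilon$ is arbitrary, \eqref{eq:pyth} shows that $J^*(\lambda M)-J^{\rm pn}(\lambda M)=o(\lambda^2)$. Together with \eqref{eq:lower}, this proves the first assertion. For the second, take $M=-TH$ with $f_0(T)\neq0$, so that $J^{\rm pn}(\lambda M)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:S}]
Under (a), Claim \ref{cl:S} gives $T^M\in\mc R$. The stated linear equations are then solvable, and each solution has $\Phi(K)=T^M$. Now \eqref{eq:pyth} gives (b). Clearly (b) implies (c).

Under (c), Theorem \ref{th:R}(b) shows that (R) holds. Theorem \ref{th:R}(a) then gives $J^*=J^{\rm pn}$, which proves (d).

Finally, assume (d), take any $T\in\mc W$, and let $M=-TH$. Then $J^{\rm pn}(M)=0$, so some strategy gives $NU=TX$ almost surely. Lemma \ref{lem:resp} gives $T\in\mc R$, and Claim \ref{cl:S} gives (a).
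\end{proof}

\begin{proof}[Proof of Theorem \ref{th:B}]
For each $a$, the fixed point of \eqref{eq:B} lets us choose $G_a\in\mc U(\mc C_a)\cap\ker N$ with $D_bG_a\ne0$ for all $b\in\mc B_a\setminus\{a\}$. It also gives $D_bG_a=0$ for $b\notin\mc B_a$. So $G_a$ is a broadcast of $a$ with audience $\mc C_a$, and $\mc O_a\subseteq\mc C_a\subseteq\mc F_a$ by \eqref{eq:aud}. After scaling, $G$ is a code with $NG=0$.

(a) Consider the structure in which each signal $a$ is observed by $\mc C_a$. The inclusions above and \eqref{eq:follow} show that it is causal and has the same sets $\mc F_a$. In this structure $P_a(0)$ is onto $\mc W_a$, by (B). So it satisfies (R), by Claim \ref{cl:rank}. The proof of Theorem \ref{th:R}(a) gives matrices $K$ with $K_a\in\mc U(\mc C_a)$ and $\Phi(K)$ arbitrarily close to $T^M$.

By \eqref{eq:Vlim}, $NKV^m\to\Phi(K)X$ in $L^2$. For fixed $K$ and $m$, Claim \ref{cl:code} gives strategies in the original structure with $NU\to NKV^m$ in $L^2$, because $NG=0$. The last term of \eqref{eq:pyth} can therefore be made arbitrarily small.

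(b) If (B) fails at $a$, there is a unit vector $q\in\mc W_a$ orthogonal to $N\mc U(\mc C_a)$. Choose $M$ so that $M\Xi=-qX_a$. Then $J^{\rm pn}(M)=0$. Consider any strategy with
\[
\ee\|NU-qX_a\|^2\le\epsilon^2,\qquad 0<\epsilon\le1 .
\]
We will bound $\epsilon$ from below by a volume argument.

For $b\notin\mc B_a$, let $r(b)$ be the index $r$ with $b\in\mc B_a^r\setminus\mc B_a^{r+1}$. By \eqref{eq:B}, $D_b$ vanishes on $\mc U(\mc C_a^{r(b)})\cap\ker N$. So there is a vector $w_b$, independent of the strategy, such that $D_b-w_b^\tp N$ vanishes on $\mc U(\mc C_a^{r(b)})$. Members outside $\mc C_a^{r(b)}$ observe only signals outside $\mc B_a^{r(b)}$. Hence $(D_b-w_b^\tp N)U$ is a Borel function of those $Y_c$ with $c\notin\mc B_a$ and $r(c)<r(b)$. Define
\begin{equation}\label{eq:psi}
\Psi_b=\begin{cases}X_b,& b\in\mc B_a,\\
Y_b-(D_b-w_b^\tp N)U=X_b+w_b^\tp NU,& b\notin\mc B_a .\end{cases}
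\end{equation}

The vector $\Psi$ arises from $X$ in two steps. The first replaces $X_b$ by $Y_b$ for all $b\notin\mc B_a$, and is unit triangular in the time order. The second replaces $(Y_b)_{b\notin\mc B_a}$ by $\Psi'=(\Psi_b)_{b\notin\mc B_a}$, and is unit triangular on these coordinates when they are ordered by $r(b)$. Both steps preserve volume. So $\Psi$ has a density bounded by the maximum $\mu$ of the density of $X$. Also, $(Y_b)_{b\notin\mc B_a}$ is a Borel function of $\Psi'$.

The scalar $q^\tp NU$ involves only members outside $\mc C_a$, and they observe only signals outside $\mc B_a$. Thus $q^\tp NU=\phi(\Psi')$ for a Borel function $\phi$. Since $a\in\mc B_a$, we obtain $\ee|\Psi_a-\phi(\Psi')|^2\le\epsilon^2$. Furthermore, $\|NU\|_{L^2}\le1+\|X_a\|_{L^2}$. So \eqref{eq:psi} gives $\ee\|\Psi\|^2\le C^2$, with $C$ independent of the strategy.

By Markov's inequality, with probability at least $1/2$ we have both $\|\Psi\|\le2C$ and $|\Psi_a-\phi(\Psi')|\le2\epsilon$. Integrating first in coordinate $a$ shows that this set has volume at most $4\epsilon(4C)^{p-1}$. Therefore $\epsilon\ge\big(8\mu(4C)^{p-1}\big)^{-1}$, and $J^*(M)>0$.
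\end{proof}

\subsection{Discussion}
To compare the conditions, we add a simple intermediate one.

\smallskip\noindent\textbf{(C)} $N\mc U(\mc O_a)=\mc W_a$ for every $a$.

\begin{prop}\label{pr:chain}
We have $\mathrm{(AN)}\Rightarrow\mathrm{(S)}\Rightarrow\mathrm{(C)}\Rightarrow\mathrm{(R)}\Rightarrow\mathrm{(B)}$, and none of these implications can be reversed.
\end{prop}

\begin{proof}
Assume (AN) and fix $a$. We show by downward induction on $t\in\mc F_a$ that $\im N^t\subseteq\mc L_a$. Given $u^t$, there is $u\in\mc U(\mc O_a)$ with $Nu=N^tu^t$ and $Du=D^tu^t$. This is trivial if $t\in\mc O_a$. Otherwise $(s,t)$ is critical for some $s\in\mc O_a$, and the member supplied by (AN) lies in $\mc O_a$. If $D_bu\ne0$, then $D_b^t\neq0$, so \eqref{eq:follow} and the induction hypothesis give $\mc W_b\subseteq\mc L_a$. Since $\mc L_a$ is a fixed point of \eqref{eq:L}, it contains $Nu$. This proves (S).

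Next, (S) implies (C) because $\mc L_a\subseteq N\mc U(\mc O_a)\subseteq\mc W_a$. Condition (C) says that each $P_a(0)$ is onto, which gives (R) by Claim \ref{cl:rank}. Theorems \ref{th:R}(a) and \ref{th:B}(b) show that (R) implies (B). Strictness follows from Examples \ref{ex:S} and \ref{ex:two}.
\end{proof}

\begin{examp}\label{ex:two}
Member 1 observes $Y_1=X_1$ and chooses a scalar. Member 2 observes $Y_2=X_2+U^1$. Every condition holds at signal 2, so only signal 1 needs checking.
\begin{enumerate}
\item Let $NU=U^1+U^2$, with $U^2$ scalar. Then (C) holds, but $\mc L_1=\{0\}$, so (S) fails. Here $P_1(T)=1+T_2$. For independent standard $X_1,X_2$, the cost $\ee(U^1+U^2-X_1+X_2)^2$ has infimum zero over linear strategies. By Lemma \ref{lem:resp}, no strategy attains it.
\item Let $NU=U^2$, with $U^2$ scalar. Then $P_1(T)=T_2$, so (R) holds and (C) fails.
\item Let $NU=U^2$, with $U^2\in\mathbb R^2$. Then $\mc C_1=\{1,2\}$, so (B) holds. But $\rho_1=1<2$, so (R) fails.
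\end{enumerate}
\end{examp}

We make three observations about these results.
\begin{enumerate}
\item They contain \cite[Theorem 1]{AN} regardless of our integrability convention. Under (S), Lemma \ref{lem:pn} and Claim \ref{cl:S} reproduce the vector $NU$ of \emph{every} linear strategy of the expansion.
\item Suppose the inclusion in (AN) is weakened to $\im N^t\subseteq\im N^k$. The choice of $k$ in the proof above still gives (C). By Theorem \ref{th:R}, the requirement on measurements in \cite{AN} can thus be dropped entirely. The equality of costs survives for all targets, and attainment survives for almost all.
\item If $N$ is injective, then $\mc C_a=\mc O_a$ and all the conditions reduce to partial nestedness. The distinctions among them come from $\ker N$.
\end{enumerate}

When the noise model is singular, relations among the rows of $H$ may provide further substitutes. Our conditions remain sufficient in that case. The next result shows that an efficient exact test for a given singular model would imply $\mathrm P=\mathrm{NP}$.

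\begin{prop}
Given a rational structure, a rational $H$ and $\Sigma=I$, it is coNP-hard to decide whether Problem \ref{pb:1} has a linear optimal strategy for every $M$.
\end{prop}

\begin{proof}
Given positive integers $w_1,\dots,w_m$, it is NP-complete to decide whether $\sum_js_jw_j=0$ for some signs $s_j=\pm1$ \cite{garey}. Let $\Xi=(\xi_0,\dots,\xi_m,\nu_1,\dots,\nu_m)$. Every member has one private signal and a scalar action. Member $0$ observes $\xi_1+\dots+\xi_m$. For $1\le j\le m$ and $s=\pm1$, member $(j,s)$ observes $\xi_j+sw_j\xi_0$. After these members have acted, member $j$ observes $\nu_j+U^{(j,1)}+U^{(j,-1)}$. Put
\[
NU=U^0+\sum_{j=1}^m\big(U^{(j,1)}-U^{(j,-1)}+U^j\big).
\]
Condition (C) holds, each $\mc W_a$ is $\mathbb R$, and $H$ has full column rank. So $J^*=J^{\rm pn}=0$ for every $M$. Linear gains $k_0,k_{j,s},k_j$ give
\[
NU=k_0\sum_{j=1}^m\xi_j+\sum_{j=1}^mk_j\nu_j+\sum_{j,s}(s+k_j)k_{j,s}(\xi_j+sw_j\xi_0).
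\]
For zero cost, $k_j$ must be the coefficient of $\nu_j$ in $-M\Xi$. For each $j$, at most one of the two factors $s+k_j$ vanishes. So there are always signs $s_j$ for which the $m+1$ forms $\sum_{j\ge1}\xi_j$ and $\xi_j+s_jw_j\xi_0$ have free coefficients. For any prescribed signs, a target forcing $k_j=s_j$ leaves only these forms. They span all linear forms in $\xi_0,\dots,\xi_m$ exactly when $\sum_js_jw_j\ne0$. Hence a linear optimum exists for every $M$ exactly when no signed sum vanishes.
\end{proof}

\section{Exact Substitutability in Decentralized LQG Control}
We now ask the corresponding question for \cite[Theorem 2]{AN}. Here the plant and the cost are fixed, while the sensors and covariances vary. Symbols in this section are local to it.

\subsection{System Model and Information Structure}
The system has $n$ controllers and is described by
\[
X_{t+1}=AX_t+\sum_{i=1}^nB^iU_t^i+W_t,\qquad Y_t^i=C^iX_t+V_t^i .
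\]
Symbols without the index $i$ denote stacked quantities. The vectors $X_1$, $W_t$ and $V_t$ are independent, centered and Gaussian. Their covariances $\Sigma_x,\Sigma_w,\Sigma_v$ may be singular.

\begin{pb}\label{pb:3}
Minimize $\mc J=\ee\sum_{t=1}^T\|MX_t+NU_t\|^2$ over square-integrable actions $U_t^i=g_t^i(Y_{1:t}^i,U_{1:t-1}^i)$.
\end{pb}

\subsection{The Centralized Problem}
Let $J^{\rm cen}$ be the optimal cost when every controller knows $(Y_{1:t},U_{1:t-1})$. Starting from $P_{T+1}=0$, define
\[
E_t=\begin{bmatrix}M\\P_{t+1}^{1/2}A\end{bmatrix},\quad
F_t=\begin{bmatrix}N\\P_{t+1}^{1/2}B\end{bmatrix},\quad
K_t=-F_t^\dagger E_t,\quad
P_t=(E_t+F_tK_t)^\tp(E_t+F_tK_t).
\]
Then $\|E_tx+F_tu\|^2=x^\tp P_tx+\|F_t(u-K_tx)\|^2$. The centralized conditional mean $Z_t$ of $X_t$ obeys the Kalman recursion
\[
Z_1=L_1Y_1,\qquad Z_{t+1}=(I-L_{t+1}C)(AZ_t+BU_t)+L_{t+1}Y_{t+1}.
\]
Neither the gains $L_t=[L_t^1\ \cdots\ L_t^n]$ nor the error $X_t-Z_t$ depend on the strategy \cite{kumar}; singular covariances are handled with pseudo-inverses. Summing the quadratic identity over $t$ and conditioning on the centralized information gives
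\begin{equation}\label{eq:sq}
\mc J=J^{\rm cen}+\sum_{t=1}^T\ee\|F_t(U_t-K_tZ_t)\|^2 .
\end{equation}

\subsection{Main Result}
Write $F_t=[F_t^1\ \cdots\ F_t^n]$. We use the local statistics introduced in \cite{AN}:
\begin{equation}\label{eq:stat}
S_1^i=L_1^iY_1^i,\qquad S_{t+1}^i=(I-L_{t+1}C)(AS_t^i+B^iU_t^i)+L_{t+1}^iY_{t+1}^i .
\end{equation}

\begin{theo}\label{th:lqg}
Fix $A,B,M,N$ and $T$. The infimum in Problem \ref{pb:3} equals $J^{\rm cen}$ for all sensor matrices $C^i$, of any output dimensions, and all positive semidefinite covariances if and only if
\begin{equation}\label{eq:value}
\im(F_tK_t)\subseteq\im F_t^i\qquad\text{for all }i\text{ and }t .
\end{equation}
In that case, $U_t^i=(F_t^i)^\dagger F_tK_tS_t^i$ is optimal.
\end{theo}

In \cite[Assumption 3]{AN}, the matrices $\left[\begin{smallmatrix}B^i\\N^i\end{smallmatrix}\right]$ must share one column space. This gives $\im F_t^i=\im F_t$, and hence \eqref{eq:value}. The converse fails. Take
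\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B^1=\begin{bmatrix}1\\0\end{bmatrix},\quad B^2=\begin{bmatrix}1\\1\end{bmatrix},\quad M=[1\ \ 0],\quad N=0 .
\]
The two column spaces differ. Yet $P_t=M^\tp M$ and $F_t^1=F_t^2$ for all $t\le T$, so \eqref{eq:value} holds.

\subsection{Proof of Theorem \ref{th:lqg}}
Summing \eqref{eq:stat} over $i$ gives the Kalman recursion, so $\sum_iS_t^i=Z_t$, as observed in \cite{AN}. Under \eqref{eq:value}, the proposed strategy satisfies
\[
F_tU_t=\sum_iF_t^i(F_t^i)^\dagger F_tK_tS_t^i=F_tK_tZ_t .
\]
By \eqref{eq:sq}, its cost is $J^{\rm cen}$.

Conversely, fix $i$ and $t$. Take $C^i=I$, $C^j=0$ for $j\ne i$, $\Sigma_v=0$ and $\Sigma_x=\Sigma_w=I$. Then $Z_t=X_t$, the actions of all controllers other than $i$ are deterministic, and $\operatorname{cov}(X_t)\succeq I$ under every strategy. Let $\Pi$ be the orthogonal projection onto $(\im F_t^i)^\perp$. Since $\Pi F_tU_t$ is deterministic, \eqref{eq:sq} gives
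\[
\mc J-J^{\rm cen}\ge\ee\|\Pi F_tU_t-\Pi F_tK_tX_t\|^2\ge\tr\big(\Pi F_tK_t(\Pi F_tK_t)^\tp\big).
\]
If the infimum equals $J^{\rm cen}$, then $\Pi F_tK_t=0$, which is \eqref{eq:value}. \hfill$\square$

\section{Concluding Remarks}
For sequential LQG teams with square-integrable actions, we found the exact structural conditions for three properties to hold over all noise models and targets. Sequential substitutability characterizes the existence of a linear optimum. Relay substitutability characterizes optimality of linear strategies in the limit. Broadcast substitutability characterizes tightness of the partially nested bound. For finite-horizon control with private observations, a range condition along the Riccati recursion characterizes centralized performance over all sensors and covariances. When one of these conditions fails, a particular instance may still have the corresponding property, and we have not classified those instances.

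\appendices

\section{Proof of Claim \ref{cl:S}}\label{app:S}
Fix $T\in\mc W$. We show by induction that $\mc L_a^r\subseteq\im P_a(T)$, the case $r=0$ being trivial. Let $u$ satisfy the constraints in \eqref{eq:L}. Then
\[
Nu=P_a(T)u-\sum_{b\in\mc S_a}T_b(D_bu).
\]
Whenever $D_bu\ne0$, we have $T_b\in\mc W_b\subseteq\mc L_a^r\subseteq\im P_a(T)$. This completes the induction. Under (S), every $P_a(T)$ is therefore onto $\mc W_a$, and Lemma \ref{lem:resp} gives $\mc R=\mc W$.

Conversely, suppose $\mc L_a\neq\mc W_a$, and let $\mc E=\{b\in\mc S_a:\mc W_b\not\subseteq\mc L_a\}$. The fixed point of \eqref{eq:L} satisfies $\mc L_a=N\mc K_a(\mc E)$. The space $\mc W_a\cap\mc L_a^\perp$ is nonzero. For $b\in\mc E$ it is not orthogonal to $\mc W_b$, because $\mc W_b\subseteq\mc W_a$ and $\mc W_b\not\subseteq\mc L_a$. So it contains a nonzero vector $q$ that is orthogonal to no $\mc W_b$ with $b\in\mc E$.

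The functional $q^\tp N$ vanishes on $\mc K_a(\mc E)$. Hence there are scalars $\beta_b$ with
\[
q^\tp Nu=\sum_{b\in\mc E}\beta_bD_bu\qquad\text{for all }u\in\mc U(\mc O_a).
\]
For $b\in\mc E$, choose $T_b\in\mc W_b$ with $q^\tp T_b=-\beta_b$. Set $T_a=q$, and set all other columns to zero. Then $q^\tp P_a(T)=0$ while $q^\tp T_a\ne0$. By Lemma \ref{lem:resp}, $T\in\mc W\setminus\mc R$. \hfill$\square$

\section{Proof of Claim \ref{cl:rank}}\label{app:rank}
Let $P=P_a(T)$ and $\mc K=\mc K_a(\mc E)$ for any $T$ and $\mc E$. By \eqref{eq:P},
\begin{equation}\label{eq:two}
\rank P\le\dim\mc U(\mc O_a)-\dim\mc K+\dim P\mc K,\qquad
P\mc K\subseteq N\mc K+\sum_{c\in\mc S_a\setminus\mc E}\mc W_c .
\end{equation}
Thus $\rho_a\le c_a(\mc E)$. We will find $T$ and $\mc E$ for which both relations in \eqref{eq:two} are equalities.

Call $T$ \emph{regular} if $\rank P_a(T)=\rho_a$. Let $\mc E$ be the set of $b\in\mc S_a$ such that $\mc W_b\not\subseteq\im P_a(T)$ for some regular $T$. For each such $b$, regularity and this non-inclusion are certified by two nonzero minors, of orders $\rho_a$ and $\rho_a+1$. These minors are polynomials in $T$. So one regular $T$ works for all $b\in\mc E$. Fix it, and put $P=P_a(T)$.

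Let $b\in\mc E$ and $x\in\mc W_b\setminus\im P$. Adding $x$ to $T_b$ changes $P$ to the map $P'u=Pu+x(D_bu)$. Since $x\notin\im P$, we have $\ker P'=\ker P\cap\ker D_b$. The rank of $P$ is maximal, so $\ker P\subseteq\ker D_b$, and $P'$ also has rank $\rho_a$. As $b\in\mc E$ was arbitrary, $\ker P\subseteq\mc K$. The first relation in \eqref{eq:two} is therefore an equality.

Now let $c\in\mc S_a\setminus\mc E$ and $w\in\mc W_c$. By the definition of $\mc E$, we can write $w=Pu$. For any $b\in\mc E$, with $P'$ as above, we can also write $w=P'u'$. Then $x(D_bu')=P(u-u')$, which forces $D_bu'=0$ and $u-u'\in\ker P$. Hence $D_bu=0$. This holds for all $b\in\mc E$, so $u\in\mc K$. We have shown that $\mc W_c\subseteq P\mc K$ for all $c\in\mc S_a\setminus\mc E$. By \eqref{eq:P}, $N\mc K\subseteq P\mc K$ as well. So the second relation is also an equality. \hfill$\square$

\section{Proof of Claim \ref{cl:code}}\label{app:code}
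By \eqref{eq:aud}, $K_a\in\mc U(\mc F_a)$, so $V=V^m$ is well defined. Put $\hat Y=X+DKV$, so that $V=\kappa_m(\hat Y)$. Neither $V$ nor $\hat Y$ depends on $\lambda$.

Let $\mc V\subset\mathbb Q$ be the finite range of $\kappa_m$, and let $\mc I_b=\{a:D_bG_a\ne0\}$. Since $G$ is a code, the map
\[
\sigma_b(v)=\sum_{a\in\mc I_b}(D_bG_a)v_a
\]
is injective on $\mc V^{\mc I_b}$. Choose $\delta>0$ so that, for each $b$, distinct values of $\sigma_b$ are at least $2\delta$ apart.

The strategy $g_\lambda$ is as follows. For each signal $b$ that it observes, member $i$ finds $v\in\mc V^{\mc I_b}$ with $\lambda\sigma_b(v)$ nearest to $Y_b$. It records $v_a$ as an estimate of $V_a$ for $a\in\mc I_b$, and $\kappa_m(Y_b-\lambda\sigma_b(v))$ as an estimate of $V_b$. Ties and conflicting estimates are resolved by a fixed rule. The member now has an estimate of $V_a$ for every $a$ with $i\in\mc A_a(G_a)$. Block $i$ of $(K+\lambda G)V$ involves only these coordinates, and the member plays this block with the estimates in place of $V$. The resulting strategy is Borel and takes finitely many values.

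Consider the event $\Omega_\lambda=\{\max_b|\hat Y_b|<\lambda\delta\}$. Suppose that on this event all members before $i$ play their blocks of $(K+\lambda G)V$. By \eqref{eq:causal}, every signal $b$ observed by $i$ then satisfies
\[
Y_b=\hat Y_b+\lambda\sigma_b\big((V_a)_{a\in\mc I_b}\big).
\]
So all the estimates of member $i$ are correct. By induction, $U=(K+\lambda G)V$ on $\Omega_\lambda$.

For $\lambda\ge1$, both sides are bounded everywhere by a constant times $\lambda$. The mean square difference is thus at most a constant times $\lambda^2\,\mathbb P(\Omega_\lambda^c)$. This tends to zero because $\hat Y$ is square integrable. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{wits} H. S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol. 6, pp. 131--147, 1968.
\bibitem{mitter} S. Mitter and A. Sahai, ``Information and control: Witsenhausen revisited,'' in \emph{Learning, Control and Hybrid Systems}. Springer, 1999, pp. 281--293.
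\bibitem{hochu} Y.-C. Ho and K.-C. Chu, ``Team decision theory and information structures in optimal control problems, Part I,'' \emph{IEEE Trans. Autom. Control}, vol. 17, pp. 15--22, 1972.
\bibitem{chu} K.-C. Chu, ``Team decision theory and information structures in optimal control problems, Part II,'' \emph{IEEE Trans. Autom. Control}, vol. 17, pp. 22--28, 1972.
\bibitem{yuksel} S. Y\"uksel, ``Stochastic nestedness and the belief sharing information pattern,'' \emph{IEEE Trans. Autom. Control}, vol. 54, 2009.
\bibitem{linbitar} W. Lin and E. Bitar, ``A convex information relaxation for constrained decentralized control design problems,'' arXiv:1708.03991.
\bibitem{AN} S. M. Asghari and A. Nayyar, ``Dynamic teams and decentralized control problems with substitutable actions,'' arXiv:1611.03592, 2016.
\bibitem{rotk} M. Rotkowitz and S. Lall, ``A characterization of convex problems in decentralized control,'' \emph{IEEE Trans. Autom. Control}, vol. 51, pp. 274--286, 2006.
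\bibitem{iqi} L. Lessard and S. Lall, ``Internal quadratic invariance and decentralized control,'' in \emph{Proc. American Control Conf.}, 2010, pp. 5596--5601.
\bibitem{convex} L. Lessard and S. Lall, ``Convexity of decentralized controller synthesis,'' arXiv:1305.5859.
\bibitem{bansal} R. Bansal and T. Ba\c{s}ar, ``Stochastic teams with nonclassical information revisited: When is an affine law optimal?'' \emph{IEEE Trans. Autom. Control}, vol. 32, pp. 554--559, 1987.
\bibitem{luli} Y. Lu and T. Li, ``Linear optimality in the Witsenhausen's counterexample,'' arXiv:2610.25853, 2026.
\bibitem{bismut} J.-M. Bismut, ``An example of interaction between information and control: The transparency of a game,'' \emph{IEEE Trans. Autom. Control}, vol. 18, 1973.
\bibitem{sandell} N. Sandell and M. Athans, ``Solution of some nonclassical LQG stochastic decision problems,'' \emph{IEEE Trans. Autom. Control}, vol. 19, pp. 108--116, 1974.
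\bibitem{motahari} A. S. Motahari, S. Oveis-Gharan, M.-A. Maddah-Ali, and A. K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{lovasz} L. Lov\'asz, ``Singular spaces of matrices and their application in combinatorics,'' \emph{Bol. Soc. Brasil. Mat.}, vol. 20, pp. 87--99, 1989.
\bibitem{park} S. Y. Park and A. Sahai, ``Network coding meets decentralized control: Network linearization and capacity-stabilizability equivalence,'' arXiv:1308.5045.
\bibitem{wonham} W. M. Wonham, \emph{Linear Multivariable Control: A Geometric Approach}, 3rd ed. Springer, 1985.
\bibitem{radner} R. Radner, ``Team decision problems,'' \emph{Ann. Math. Statist.}, vol. 33, pp. 857--881, 1962.
\bibitem{garey} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{kumar} P. R. Kumar and P. Varaiya, \emph{Stochastic Systems: Estimation, Identification and Adaptive Control}. Prentice-Hall, 1986.
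\end{thebibliography}

\end{document}
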